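# A Short Proof of the Minimax Lower Bound for Off-policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the minimax lower bound of Wang, Agarwal and Dudík for off-policy evaluation in contextual bandits. The bound has two terms, due to reward noise and to the variety of contexts, which were originally obtained from two hypothesis-testing arguments. We derive both from one elementary fact: a fair coin that has not affected the data keeps its variance. The proof is self-contained and uses no divergences, testing bounds or concentration inequalities. Under the original assumptions, it also improves the constant and removes a logarithmic factor from the restriction on point masses.

## 1. Introduction

In off-policy evaluation, we have a log of contexts, actions and rewards produced by one policy, and want to estimate how much reward another policy would earn. The classical estimator is *inverse propensity scoring* (IPS), which reweights the logged rewards (Horvitz & Thompson, 1952). Wang, Agarwal & Dudík (2017) proved a finite-sample lower bound on the mean squared error (MSE) of every estimator. Their bound shows that IPS is optimal up to a constant when contexts rarely repeat and rewards have no assumed structure.

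Related bounds are known in several settings. Robins & Ritov (1997) studied the asymptotic difficulty of estimation without smoothness. Li et al. (2015) gave finite-sample bounds for multi-armed bandits, and Ma et al. (2022) found the minimax rate at every sample size for finitely many arms with bounded rewards. Mou et al. (2022) proved local lower bounds governed by the fat-shattering dimension of a reward class. The theorem of Wang et al. allows arbitrary context distributions and separate pointwise bounds on reward means and variances, with explicit constants. We know of no later proof of that full statement.

The original proof applies Le Cam's method twice, first to Gaussian rewards and then to two priors over deterministic rewards. The second application also needs a discretization based on Sierpiński's theorem, a comparison of the policy value with its prior mean by Hoeffding's inequality, and a passage to the limit. We ask: *Can the bound be read off directly from what the sample fails to observe?*

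It can. We switch rewards on and off with independent fair coins, each of which affects the sample with probability at most one half. The variance of the unseen coins is then a lower bound on the MSE. One coin controlling a rare large reward gives the first term. One coin for each block of mass about $1/n$ gives the second.

The principle is classical. It goes back to Bakhvalov (1959) in numerical integration (see Novak, 2014). Li et al. (2015) use it for one unobserved set of actions, and Karwa & Airoldi (2026, Theorem 4.1.2) use it for disjoint sets of missing potential outcomes. Our Lemma 1 is a version of the latter inequality with random rewards. Our contribution is the pair of constructions through which this principle yields the entire theorem.

## 2. Setup

Let $\lambda$ be a distribution on a context space $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal A$ be a finite action set. The logging policy $\mu(a\mid x)$ and the target policy $\pi(a\mid x)$ have finite importance weights $\rho(x,a)=\pi(a\mid x)/\mu(a\mid x)$. We abbreviate $z=(x,a)$ and also write $\mu$ for the law of $z$ under the logging policy. The *mass* of a set is its $\mu$-measure. All sets and functions are Borel, and we use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

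A reward distribution $D$ specifies the law of a real reward $r$ given $z$. From $n$ independent samples $(z_i,r_i)$, with $z_i\sim\mu$ and $r_i\sim D(\cdot\mid z_i)$, we estimate the value of the target policy,
$$
v^\pi=\mathbb E_\mu[\rho r].
$$

## 3. Hardness of Off-policy Evaluation

We first recall the framework of Wang et al., and then state the bound and compare it with theirs.

### 3.1 Minimax Framework

Fix $\lambda,\mu,\pi$ and non-negative functions $\sigma(z)$ and $R_{\max}(z)$. Let $\mathcal R$ consist of all reward distributions that satisfy, almost surely,
$$
0\le \mathbb E_D[r\mid z]\le R_{\max}(z),\qquad \operatorname{Var}_D[r\mid z]\le\sigma^2(z).
$$
The minimax risk is
$$
R_n=\inf_{\hat v}\sup_{D\in\mathcal R}\mathbb E\big[(\hat v-v^\pi)^2\big],
$$
where the estimator $\hat v$ may be randomized and may depend on all the fixed quantities.

**Assumption 1.** For some $\epsilon>0$, both $\rho\sigma$ and $\rho R_{\max}$ have finite moments of order $2+\epsilon$ under $\mu$.

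### 3.2 Minimax Lower Bound

For $\gamma\in[0,1]$, let $\xi_\gamma(z)=\mathbf 1(\mu(\{z\})\le\gamma)$, and define
$$
S=\mathbb E_\mu[\rho^2\sigma^2],\qquad V=\mathbb E_\mu[\xi_\gamma\rho^2R_{\max}^2],
$$
$$
C_\gamma=2^{2+\epsilon}\max\left\{\frac{\mathbb E_\mu[(\rho\sigma)^{2+\epsilon}]^2}{S^{2+\epsilon}},\ \frac{\mathbb E_\mu[\xi_\gamma(\rho R_{\max})^{2+\epsilon}]^2}{V^{2+\epsilon}}\right\}.
$$

**Theorem 1.** *Suppose that Assumption 1 holds, $\gamma\in[0,1]$, and*
$$
n\ge\max\Big\{16\,C_\gamma^{1/\epsilon},\ 2\,C_\gamma^{2/\epsilon}\,\mathbb E_\mu[\sigma^2/R_{\max}^2]\Big\}.\tag{1}
$$
*Then*
$$
R_n\ge\frac{S+V\cdot\mathbf 1\big(\gamma<\tfrac1{4n}\big)}{400\,n}.
$$

The original theorem follows at once.

**Corollary 1** (Wang et al., 2017, Theorem 1). *Under the same conditions, with $\gamma\log(5/\gamma)$ read as $0$ at $\gamma=0$,*
$$
R_n\ge\frac{S+V\big(1-350\,n\gamma\log(5/\gamma)\big)}{700\,n}.
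$$

*Proof.* The factor multiplying $V$ is always at most $1$. When $\gamma\ge 1/(4n)$, it is at most $1-\frac{350}{4}\log 5<0$. So it never exceeds the indicator in Theorem 1. ∎

**Preconditions of the theorem:** The reward class, Assumption 1 and condition (1) are exactly those of Wang et al. Their second term is positive only for $\gamma=O(1/(n\log n))$, whereas Theorem 1 retains it in full for all $\gamma<1/(4n)$.

**Comparison with upper bounds:** The IPS estimator $\frac1n\sum_i\rho(z_i)r_i$ is unbiased, with MSE at most $(S+\mathbb E_\mu[\rho^2R_{\max}^2])/n$. If $\lambda$ has no point masses, then $\xi_0\equiv1$, and Theorem 1 with $\gamma=0$ matches this within a factor of $400$.

**Comparison with earlier proofs:** From Wang et al. we keep the split into two bounds, the truncation estimates, and the use of random rewards on cells within geometric level sets. Their cells are made arbitrarily fine. The policy value then concentrates under the prior, and a second prior is needed to create uncertainty. We stop at mass about $1/n$, where the fluctuations of the value under a single prior already have the required size.

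For the noise term, we use mean rewards proportional to $\rho\sigma^2$, as do Li et al. and Wang et al. We replace their Gaussian noise by a rare large reward, a device familiar from lower bounds for heavy-tailed mean estimation (e.g., Devroye et al., 2016). The class $\mathcal R$ permits this because it constrains only means and variances. Our construction does not address the narrower problem in which the noise must be Gaussian.

**Proof sketch:** Suppose that a coin changes the value by $w$ and affects each observation with probability at most $1/(2n)$. It is unseen at least half the time, so it contributes at least $w^2/8$ to the risk. The contributions of independent coins add.

For the first term, let $\rho r$ equal $H=\sqrt{2nS}$ with probability $\rho^2\sigma^2/H^2$, and zero otherwise. This respects the variance constraint and gives a single coin with $w^2$ of order $S/n$. For the second term, take $r=R_{\max}$ and use blocks $B$ of mass about $1/n$ on which $\rho R_{\max}$ varies by at most a factor of two. Each block has $w^2$ of order $\mathbb E_\mu[\rho^2R_{\max}^2\mathbf 1_B]/n$, and these sum to order $V/n$. Condition (1) lets us discard the pairs on which the constructions are infeasible. Appendix A gives the complete proof.

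## 4. Conclusion

Both terms of the minimax lower bound come from one conditional variance calculation. The noise term accounts for rare rewards that the sample misses, and the context term accounts for small sets of context-action pairs that it misses. We have not optimized the constants. A natural next question is whether the same calculation determines the minimax rate at sample sizes below (1).

## Appendix A. Proof of Theorem 1

We prove one bound for each term.

**Theorem 2** (Noise bound). *Under the conditions of Theorem 1, $R_n\ge S/(256n)$.*

**Theorem 3** (Context bound). *Under the conditions of Theorem 1, if $\gamma<1/(4n)$, then $R_n\ge V/(144n)$.*

*Proof of Theorem 1.* Add the inequalities $S\le256\,nR_n$ and $V\cdot\mathbf 1(\gamma<\frac1{4n})\le144\,nR_n$. ∎

Both bounds rest on the following lemma.

**Lemma 1** (Unseen coins). *Let $D\in\mathcal R$ have non-negative rewards, and draw $z\sim\mu$ and $y\sim D(\cdot\mid z)$. If $B_1,\dots,B_k$ are disjoint sets with $\mathbb P(z\in B_j,\ y\ne0)\le 1/(2n)$ for every $j$, then*
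$$
R_n\ge\frac18\sum_{j=1}^k w_j^2,\qquad\text{where } w_j=\mathbb E\big[\rho(z)\,y\,\mathbf 1(z\in B_j)\big].
$$

*Proof.* For $s\in\{0,1\}^k$, let $D_s$ pay $s_jy$ on $B_j$, and $0$ outside these sets. At each $z$ it either agrees with $D$ or pays zero, so $D_s\in\mathcal R$. Its value is $v_s=\sum_js_jw_j$.

Draw $s$ uniformly. Independently draw $n$ i.i.d. copies $(z_i,y_i)$ of $(z,y)$, and use them to form the sample from $D_s$. Call coin $j$ *unseen* if there is no $i$ with $z_i\in B_j$ and $y_i\neq0$. This event does not depend on $s$, and has probability at least $1/2$ by the union bound.

Condition on all the $(z_i,y_i)$, on the coins that are seen, and on the estimator's internal randomness. This fixes the sample and the estimate $\hat v$, while the unseen coins remain independent and fair. The conditional MSE is therefore at least the conditional variance of $v_s$, which is $\frac14\sum_{j\text{ unseen}}w_j^2$. Taking expectations gives $\mathbb E[(\hat v-v_s)^2]\ge\frac18\sum_jw_j^2$. The worst-case risk of $\hat v$ is at least this average. ∎

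We also need one consequence of the definition of $C_\gamma$. Put $K=C_\gamma^{1/\epsilon}$. Let $g$ be either $\rho\sigma$ or $\xi_\gamma\rho R_{\max}$, and suppose that $m=\mathbb E_\mu[g^2]>0$. The definition gives $K>0$ and $\mathbb E_\mu[g^{2+\epsilon}]\le(m/2)(Km/2)^{\epsilon/2}$. Hence
$$
\mathbb E_\mu\big[g^2\,\mathbf 1(g^2\le Km/2)\big]\ \ge\ m-\frac{\mathbb E_\mu[g^{2+\epsilon}]}{(Km/2)^{\epsilon/2}}\ \ge\ \frac m2.\tag{2}
$$

### A.1 Proof of Theorem 2

We may assume $S>0$. Let $g=\rho\sigma$ and $H=\sqrt{2nS}$.

**Creating a rare reward.** Define
$$
G=\big\{z:\ 0<g^2\le KS/2\ \text{ and }\ \rho\sigma^2\le HR_{\max}\big\}.
$$
For $z\in G$, let $y=H/\rho$ with probability $g^2/H^2$. In all other cases, let $y=0$. The probability is valid, since on $G$ it is at most $K/(4n)<1$ by (1).

Given $z\in G$, the reward has mean $\rho\sigma^2/H\le R_{\max}$ and second moment $\sigma^2$, so this distribution belongs to $\mathcal R$. Moreover, $\mathbb P(y\ne0)\le S/H^2=1/(2n)$. Lemma 1, applied to the single set $G$, gives
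$$
R_n\ge\frac18\left(\frac{\mathbb E_\mu[g^2\mathbf 1_G]}{H}\right)^2=\frac{\mathbb E_\mu[g^2\mathbf 1_G]^2}{16\,nS}.\tag{3}
$$

**Bounding the risk.** By (2), the pairs with $0<g^2\le KS/2$ contribute at least $S/2$ to $\mathbb E_\mu[g^2]$. Those among them that lie outside $G$ satisfy $g\sigma/R_{\max}>H$. By Markov's inequality, Cauchy–Schwarz and (1), their mass is at most
$$
\frac{\mathbb E_\mu[g\sigma/R_{\max}]}{H}\le\sqrt{\frac{\mathbb E_\mu[\sigma^2/R_{\max}^2]}{2n}}\le\frac1{2K}.
$$
They therefore contribute at most $(KS/2)/(2K)=S/4$. Thus $\mathbb E_\mu[g^2\mathbf 1_G]\ge S/4$, and (3) yields $R_n\ge S/(256n)$. ∎

### A.2 Proof of Theorem 3

We may assume $V>0$. Let $g=\xi_\gamma\rho R_{\max}$, $h=1/(4n)$ and $M=\sqrt{nV/32}$. Since $K\le n/16$, inequality (2) shows that the level sets
$$
L_\ell=\big\{z:\ 2^{-\ell-1}M<g(z)\le2^{-\ell}M\big\},\qquad \ell=0,1,2,\dots,
$$
together contribute at least $V/2$ to $\mathbb E_\mu[g^2]$. Every point in them has $\xi_\gamma=1$, and so has mass at most $\gamma<h$.

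**Creating the blocks.** Any set $L\subseteq L_\ell$ of mass greater than $h$ contains a *block*, meaning a subset with mass in $[h,2h]$. To see this, view $\mathcal X\times\mathcal A$ as a subset of $\mathbb R^{d+1}$. Each point of $L$ has mass less than $h$, so it lies in an open ball of mass less than $h$. Countably many of these balls, $U_1,U_2,\dots$, cover $L$. The masses of $L\cap(U_1\cup\dots\cup U_i)$ rise from $0$ towards $\mu(L)>h$ in steps smaller than $h$, so one of them lies in $[h,2h]$.

Remove blocks from each level set until its remainder has mass at most $h$. This produces disjoint blocks $B_1,\dots,B_k$, with $k\le1/h$ in total. The remainders contribute at most $\sum_{\ell\ge0}4^{-\ell}M^2h=V/96$ to $\mathbb E_\mu[g^2]$, so
$$
\sum_{j=1}^k\mathbb E_\mu[g^2\mathbf 1_{B_j}]\ge\frac V2-\frac V{96}=\frac{47V}{96}.\tag{4}
$$

**Bounding the risk.** Take the deterministic reward $y=R_{\max}(z)$, which belongs to $\mathcal R$. Each block has mass at most $2h=1/(2n)$, so Lemma 1 applies, with $w_j=\mathbb E_\mu[g\mathbf 1_{B_j}]$. On $B_j$ we have $t<g\le2t$ for some $t>0$, and hence
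$$
w_j\ge th\qquad\text{and}\qquad w_j\ge\frac{\mathbb E_\mu[g^2\mathbf 1_{B_j}]}{2t}.
$$
Multiplying these two inequalities, summing over $j$ and using (4), we obtain
$$
R_n\ge\frac18\sum_{j=1}^kw_j^2\ge\frac18\cdot\frac h2\cdot\frac{47V}{96}=\frac{47V}{6144\,n}\ge\frac V{144\,n}.\qquad∎
$$
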